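# The Price of Kirchhoff's Law in Meshed Microgrids: Reactance Planning and Power Sharing Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microgrids that share power need smaller batteries to withstand the uncertainty of renewable generation. Between two microgrids, the operator can set the line flow at will. In a mesh of passive lines, Kirchhoff's law divides the flow, and one line can saturate while others have room. This article asks how much storage this costs when the line reactances are chosen once, at the planning stage. We consider $n$ identical microgrids with independent Brownian net energy, on any connected network with any line ratings. We use the DC power flow model, with no bound on the range of the reactances. We prove that one choice of reactances lets each microgrid in turn exchange power with a common pool, at any rate below the best common rate for controllable lines. This leads to causal power sharing policies with two guarantees. Over long horizons, the charges stay as well balanced, to leading order, as under the best causal policy for controllable lines. For every horizon, the battery capacity is at most $5/4+o(1)$ times that needed with controllable lines, provided the failure probability $\delta$ satisfies $\ln(1/\delta)/\ln^2 n\to\infty$. The reactances come from a fixed-point argument, and no efficient algorithm for them is claimed.

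## I. Introduction

A microgrid (MG) supplied by renewable sources relies on batteries to absorb its surpluses and cover its deficits. Connecting MGs lets their fluctuations partly cancel, to an extent limited by the lines. Dey, Khatana, Mani and Salapaka [1] study this saving for two MGs with Brownian net energy. They size the batteries under a chance constraint and derive a policy in which the fuller battery feeds the emptier one at the line rating. Their later work [2] shows that the critical rating for full pooling over a horizon $T$ scales as $T^{-1/2}$.

That policy treats the flow on a line as a decision variable. This is correct for one line, or for a tree. Once the network has a cycle, the operator of passive lines chooses only the exports of the MGs, and the reactances determine the flows. Two questions follow:

(i) If the reactances are fixed in advance, but chosen well, how much more storage is needed than with controllable lines?

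(ii) How should power be shared in such a network?

Earlier work treats the reactances in three ways. In the first, they are given. Kanoria et al. [3] design linear-quadratic storage control under DC power flow and analyze uniform one- and two-dimensional grids. Baillieul et al. [4] show that adding a passive line can worsen congestion. In the second, reactances are changed during operation. Ba and Savla [5] show that cut bounds can then be attained, using a setting that depends on the disturbance. In the third, reactances are optimized once. The strongest general result here is that of Goranci et al. [6]: one electrical network carries every feasible demand with overload $O(\log n)$, and this order is optimal. By Brownian scaling, their theorem bounds the storage ratio in (i) by $O(\log n)$.

We show that at high reliability the ratio does not grow with the network. The contributions, all for the model of Section II, are as follows.

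1. For transfers between one bus and a fixed pool, fixed reactances come arbitrarily close to the cut bound (Theorem 1).
2. Any such design admits a feedback policy that handles all $n$ noise sources at once, with only polylogarithmic dependence on $n$ (Lemma 1 and Proposition 1).
3. As $T\to\infty$, the smallest achievable charge imbalance is the same to leading order for passive and controllable lines. With a tie to a main grid, so is the battery capacity (Theorem 2).
4. Without a tie, the capacity ratio is at most $\frac14+\big(1+C\ln n/\sqrt{\ln(1/\delta)}\big)^2$ for every network, every horizon and every $\delta\le1/4$ (Theorem 3). This improves on the bound from [6] when $\ln(1/\delta)\gg\ln n$, and tends to $5/4$ when $\ln(1/\delta)\gg\ln^2n$.

Sections II and III give the model and the problem. Section IV constructs the reactances and the policy, and Section V derives the sizing results. Section VI works an example and Section VII concludes. Proofs are in the appendices.

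## II. System Description

The MGs form a set $V=\{1,\dots,n\}$, with $n\ge2$. They are the buses of a connected graph without loops or parallel lines. Line $l=\{i,j\}$ has rating $c_l>0$ and carries power $P_{ij}=-P_{ji}$ from $i$ to $j$. For a set $S$ of buses, $c(\partial S)$ is the total rating of the lines with exactly one end in $S$.

Following [1], the energy stored at MG $i$ is

$$X_i(t)=X_i(0)+\sigma W_i(t)-\int_0^tp_i(s)\,ds,\qquad p_i=\sum_jP_{ij},\qquad |P_{ij}|\le c_{ij}. \tag{1}$$

Here $\sigma>0$, the $W_i$ are independent Wiener processes, and the initial charges are deterministic. Policies are causal, meaning that the flows are progressively measurable.

The lines are *controllable* if (1) is the only constraint. They are *passive*, with susceptances (inverse reactances) $w_l>0$, if at each time there are also angles $\vartheta_i$ such that

$$P_{ij}=w_{ij}(\vartheta_i-\vartheta_j)\quad\text{on every line.} \tag{2}$$

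In that case the exports $p$, which sum to zero, determine all flows. The planner may choose any positive vector $w$, but it then stays fixed.

## III. Problem Formulation

Fix a horizon $T>0$ and a tolerance $0<\delta\le1/4$. Each MG has battery capacity $B$, written $NB_{\max}$ in [1]. The service requirement is

$$\mathbb P\big[\,0<X_i(t)<B\ \text{ for all } i\in V,\ t\le T\,\big]\ge1-\delta. \tag{3}$$

Let $B_{\rm c}$ be the infimum of the $B$ for which some initial charges and some policy achieve (3) with controllable lines. Let $B_{\rm p}$ be the same infimum for passive lines, taken also over $w$.

The average charge $\bar X=\frac1n\sum_iX_i$ does not depend on the policy. The sizing rule of [1] accordingly adds a margin for imbalance to the capacity needed for $\bar X$. For equal initial charges, a margin $\beta$ is achievable if some policy gives

$$\mathbb P\big[\,|X_i(t)-\bar X(t)|\le\beta\ \text{ for all } i\in V,\ t\le T\,\big]\ge1-\delta. \tag{4}$$

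Define $\beta_{\rm c}$ and $\beta_{\rm p}$ as the corresponding infima. Clearly $B_{\rm c}\le B_{\rm p}$ and $\beta_{\rm c}\le\beta_{\rm p}$. We seek bounds in the opposite direction.

Throughout, $C$ denotes an absolute constant whose value may change, and $\mathbf e_k$ is the $k$th unit vector. We write

$$H(\Lambda):=\ln\frac{1+\Lambda^2T/\sigma^2}{\delta}.$$

The standard normal tail $Q$ satisfies the usual bounds

$$\frac{e^{-x^2/2}}{3(1+x)}\le Q(x)\le e^{-x^2/2},\qquad x\ge0. \tag{5}$$

## IV. Solution Methodology

We first choose reactances that serve one MG at a time. We then show that these reactances also tolerate simultaneous random transfers, and combine the two properties in one policy.

### A. Reactance determination

Let $\mu$ be a probability vector on the buses. Under the export pattern $\mathbf e_k-\mu$, bus $k$ sends one unit to a pool in which bus $j$ takes the share $\mu_j$. If $k\in S$, the amount $1-\mu(S)$ must leave $S$. So even with controllable lines, a rate available to every bus cannot exceed

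$$\Lambda_\mu:=\min\Big\{\frac{c(\partial S)}{1-\mu(S)}:\ S\ne\emptyset,\ \mu(S)<1\Big\}.$$

**Theorem 1.** *For every connected network, every probability vector $\mu$ and every $0<\Lambda<\Lambda_\mu$, there are susceptances $w$ with the following property. For each bus $k$, the passive flow with exports $\Lambda(\mathbf e_k-\mu)$ respects all the ratings.*

*Proof.* See Appendix A. ∎

*Remark.* The same $w$ serves every $k$. Tree packing [7] together with maximum-entropy spanning trees [8] would give this only for rates below half the minimum cut, whereas $\Lambda_\mu$ is at least the minimum cut.

The common pool is essential. On a ring with equal ratings, the effective resistances $R_l$ obey Foster's identity $\sum_lw_lR_l=n-1$. So for any $w$, some line carries at least the fraction $1-1/n$ of a transfer between its own ends. Controllable lines would split that transfer evenly.

### B. Simultaneous transfers

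We use Theorem 1 in two settings.

- In the *pooled setting*, the buses are $V$ and $\mu$ is uniform. Put $d_k=\mathbf e_k-\mathbf 1/n$.
- In the *rooted setting*, there is one extra bus $0$ and $\mu$ is the point mass at $0$. Put $d_k=\mathbf e_k\in\mathbb R^n$.

In either setting, fix $\Lambda$ and $w$ as in Theorem 1. Orient the lines, and let $\phi_l(k)$ be the flow on line $l$ under the exports $\mathbf e_k-\mu$. Define

$$A_{lk}:=\frac{\Lambda\phi_l(k)}{c_l}\quad(k\in V),\qquad \mathcal U:=\{g\in\mathbb R^n:\ \|Ag\|_\infty\le\Lambda,\ \|g\|_\infty\le\Lambda\}.$$

For $g\in\mathcal U$, the exports $\sum_kg_k(\mathbf e_k-\mu)$ respect the ratings. Theorem 1 says that $|A_{lk}|\le1$. Since $Ad_k=A\mathbf e_k$, it follows that $\pm\Lambda d_k\in\mathcal U$.

Bounded entries alone say little about all the MGs exporting together. The next lemma uses the fact that the rows $A_l$ come from an electrical network.

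**Lemma 1.** *Let $\Gamma=8\ln n$. There is a symmetric matrix $\Sigma\succeq I$ such that $\Sigma_{kk}\le\Gamma$ for every $k\in V$ and $A_l\Sigma^{-1}A_l^{\top}\le\Gamma$ for every line $l$.*

*Proof.* See Appendix B. ∎

### C. Power sharing policy

The operator maintains a virtual charge $Z$, a device also used in [3]:

$$dZ=\sigma\,dW-g(Z)\,dt,\qquad Z(0)=0. \tag{6}$$

It can be computed from the measured charges and past exports. Let $\|z\|_\mu:=\max_k|d_k^\top z|$. In units where $\sigma=\Lambda=1$, define

$$\Psi_1(y)=\max_{u\in\varepsilon\mathcal U}\big(2u^\top y-2a\,u^\top\Sigma u\big),\qquad \Psi_2(y)=\ln\sum_{k\in V}2\cosh(d_k^\top y),$$

$$g(z)=\tfrac12\nabla\Psi_1(z+y_0)+(1-\varepsilon)\nabla\Psi_2(z+y_0). \tag{7}$$

The first term is a saturated linear feedback. It handles ordinary fluctuations using a share $\varepsilon$ of each line. The second term gives the remaining share, in smoothed form, to the MG that has strayed furthest. For two MGs in the pooled setting, it is a smoothed version of the policy of [1].

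**Proposition 1.** *In either setting, the parameters $\varepsilon,a,y_0$ can be chosen so that $g$ is Lipschitz, takes values in $\mathcal U$, and with probability at least $1-\delta$,*

$$\sup_{t\le T}\|Z(t)\|_\mu<\frac{\sigma^2}{2\Lambda}\Big(\sqrt{H(\Lambda)}+C\ln n\Big)^2.$$

*Proof.* See Appendix C. ∎

## V. Battery Sizing for Meshed Microgrids

### A. Imbalance margin

Let $\Lambda_*$ be the value of $\Lambda_\mu$ for uniform $\mu$:

$$\Lambda_*=\min_{\emptyset\ne S\subsetneq V}\frac{c(\partial S)}{1-|S|/n}.$$

The following elementary bound limits what any causal policy can do.

**Lemma 2.** *Let $D(t)=D(0)+v\hat W(t)-\int_0^th(s)\,ds$, where $\hat W$ is a Wiener process for the underlying filtration, $h$ is causal, and $|h|\le h_0$. If $|D|\le b$ on $[0,T]$ with probability at least $1-\delta$, then*

$$\lfloor Th_0/b\rfloor\;Q\big(2\sqrt{bh_0}/v\big)\le2\delta.$$

*Proof.* See Appendix D. ∎

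**Theorem 2.** *(a) Let $H=H(\Lambda_*)$. Then*

$$\frac{\sigma^2}{2\Lambda_*}\big(H-C\ln(nH)\big)\ \le\ \beta_{\rm c}\ \le\ \beta_{\rm p}\ \le\ \frac{\sigma^2}{2\Lambda_*}\big(\sqrt H+C\ln n\big)^2,$$

*where the first inequality assumes $\Lambda_*^2T\ge n\sigma^2H$. In particular, for a fixed network and fixed $\sigma,\delta$, we have $\beta_{\rm p}/\beta_{\rm c}\to1$ as $T\to\infty$.*

*(b) Suppose instead that the connected network includes a main-grid bus $0$, which can absorb or supply any power. Let $\lambda=\min_{\emptyset\ne S\subseteq V}c(\partial S)$. Then part (a) holds with $\lambda$, $B_{\rm c}/2$, $B_{\rm p}/2$ in place of $\Lambda_*$, $\beta_{\rm c}$, $\beta_{\rm p}$.*

*Proof.* See Appendix D. ∎

### B. Battery capacity determination

We return to a network with no main grid. Over a short horizon it is wasteful to balance all the batteries, because a weak cut between two large groups would set the rate for everyone. Instead we treat part of each battery as a fictitious line of rating $r$ to a fictitious root. Theorem 1 then applies to the enlarged network.

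**Proposition 2.** *Suppose that $\Lambda,r>0$ satisfy*

$$c(\partial S)+r|S|\ge\Lambda\quad\text{for every nonempty }S\subseteq V. \tag{8}$$

*Then*

$$B_{\rm p}\le2rT+\frac{\sigma^2}{\Lambda}\Big(\sqrt{H(\Lambda)}+C\ln n\Big)^2.$$

*Proof.* See Appendix E. ∎

Any capacity that suffices for controllable lines yields a pair $(\Lambda,r)$ satisfying (8). This gives the comparison for all horizons.

**Theorem 3.** *Let $\kappa=1+C\ln n/\sqrt{\ln(1/\delta)}$. For every connected network, every $T>0$ and every $0<\delta\le1/4$,*

$$B_{\rm c}\le B_{\rm p}\le\big(\tfrac14+\kappa^2\big)B_{\rm c}.$$

*If moreover $\Lambda_*\ge\sigma\sqrt{n\ln(1/\delta)/(2T)}$, then $B_{\rm p}\le\kappa^2B_\infty$, where $B_\infty$ is the capacity needed with controllable lines of unlimited rating.*

*Proof.* See Appendix F. ∎

*Remark.* The proof does not use causality of the controllable network's policy. Both bounds therefore hold even if that policy sees the whole future, provided its initial charges are fixed beforehand.

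## VI. Illustrative Example

Consider a ring of $n\ge3$ MGs. The lines $\{i,i+1\}$, $1\le i<n$, have rating $\bar P$. The closing line $\{1,n\}$ is weak, with rating $\bar P/n$. The set $S=\{1\}$ shows that $\Lambda_*\le\bar P(n+1)/(n-1)$.

*Susceptances proportional to the ratings.* Take $w=c$, so that the weak line forces $|\vartheta_n-\vartheta_1|\le1$. Put $\theta_i=i-(n+1)/2$. By (2),

$$|\theta^\top p|=\bar P\Big(1+\frac{n-1}{n}\Big)|\vartheta_n-\vartheta_1|\le2\bar P.$$

Apply Lemma 2 to $D=\theta^\top X$, with $h_0=2\bar P$, $v^2=\sigma^2n(n^2-1)/12$ and $b=\beta n^2/4$. Here $bh_0/v^2\le7\beta\bar P/(n\sigma^2)$. By (5), every policy for these susceptances needs

$$\beta\ge(1-o(1))\,\frac{n\sigma^2}{14\bar P}\ln T\qquad(T\to\infty).$$

*Planned susceptances.* Give the strong lines reactance $1$ and the weak line reactance $(n^2-n+2)/2$. Take the exports $\Lambda(\mathbf e_k-\mathbf 1/n)$ with $\Lambda=\bar P(n+1)/(n-1)$. The loop equation gives

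$$P_{1n}=\bar P\,\frac{n+1-2k}{n(n-1)},\qquad P_{i,i+1}=\Lambda\Big(\mathbb 1_{\{k\le i\}}-\frac in\Big)-P_{1n}.$$

Thus $|P_{1n}|\le\bar P/n$. As $k$ varies, $P_{i,i+1}$ stays between $-\bar P(i+1)/n$ and $\bar P(n+1-i)/n$. All ratings are respected, so $\Lambda=\Lambda_*$. The optimal margin is $(1+o(1))\sigma^2\ln T/(2\Lambda_*)$, which is asymptotically smaller by a factor of at least $n/7$.

## VII. Conclusion

For identical Brownian microgrids, reactances chosen once recover most of the storage benefit of controllable lines at high reliability. Over long horizons they lose nothing, to leading order, in the imbalance margin or in the grid-tied capacity. For an islanded network and any horizon, they lose at most a factor $5/4+o(1)$ in capacity as $\ln(1/\delta)/\ln^2n\to\infty$.

Three matters remain open. We do not know whether $5/4$ can be lowered to $1$, or whether the ratio is bounded for fixed $\delta$ and large $n$. Also, the proof of Theorem 1 allows the reactances an exponentially wide range, and an efficient construction with a moderate range is still to be found.

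## Appendix A. Proof of Theorem 1

Raising the reactance of overloaded lines is a familiar step for a single demand [5], [9]. We take a fixed point of this step for all sources together, and show that an overload there would produce a violated cut.

**The worst source for a line is one of its ends.** Let $L$ be the Laplacian with weights $w$, and let $L^+$ be its pseudoinverse. Define the symmetric matrix

$$G_{ik}=(\mathbf e_i-\mu)^\top L^+(\mathbf e_k-\mu).$$

The flow from $i$ to $j$ under the exports $\mathbf e_k-\mu$ is

$$\phi_{ij}(k)=w_{ij}(G_{ik}-G_{jk})=w_{ij}(v_k-\mu^\top v),\qquad v=L^+(\mathbf e_i-\mathbf e_j). \tag{9}$$

As a function of $k$, this has $\mu$-mean zero and is harmonic outside $\{i,j\}$. By the maximum principle it is largest at $i$ and smallest at $j$. Hence $\phi_{ij}(i)\ge0\ge\phi_{ij}(j)$, and these two values differ by $w_{ij}R_{ij}\le1$. Therefore

$$m_{ij}(w):=\max_k|\phi_{ij}(k)|=w_{ij}\big(\max\{G_{ii},G_{jj}\}-G_{ij}\big)\le1. \tag{10}$$

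We need a vector $w$ with $m_l(w)\le c_l/\Lambda$ for all $l$.

**A fixed point.** Let the network have $n'$ buses and $M$ lines, with smallest rating $c_{\min}$. Choose $K>1$ so large that

$$\frac{2n'M}{K}<c_{\min}\Big(\frac1\Lambda-\frac1{\Lambda_\mu}\Big). \tag{11}$$

On the cube $[1,K^M]^M$, map each $w_l$ to the point of $[1,K^M]$ nearest to $w_l+c_l/\Lambda-m_l(w)$. This map is continuous, so Brouwer's theorem gives a fixed point $w$. At that point,

$$m_l>c_l/\Lambda\ \Rightarrow\ w_l=1,\qquad m_l<c_l/\Lambda\ \Rightarrow\ w_l=K^M. \tag{12}$$

Suppose, for a contradiction, that $m_{l_0}>c_{l_0}/\Lambda$ for some line $l_0$. Then $w_{l_0}=1$.

**Separating the scales.** Sort the $M$ susceptances and append $K^M$. This list runs from $1$ to $K^M$, so two consecutive entries have ratio at least $K$. Let $\omega$ be the smaller of the two.

Each line is then either *soft*, with $w_l\le\omega$, or *stiff*, with $w_l\ge K\omega$. The line $l_0$ is soft. Since $\omega<K^M$, (12) gives $m_l\ge c_l/\Lambda$ for every soft line.

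Call the connected components of the graph of stiff lines *clusters*. Summing (9) along a stiff path and using (10), we get

$$|G_{ik}-G_{i'k}|\le\eta:=\frac{n'}{K\omega}\quad\text{for all $k$, whenever $i,i'$ lie in one cluster.} \tag{13}$$

If there were only one cluster, then $m_{l_0}\le\omega\eta=n'/K<c_{l_0}/\Lambda$ by (11). So there are at least two.

**A violated cut.** Choose $k$ to maximize $G_{kk}$, and let $S$ be its cluster. Consider a line $\{i,j\}$ with $i\in S$ and $j\notin S$. It is soft. By (13) and the symmetry of $G$,

$$G_{ik}\ge G_{kk}-\eta\ge\max\{G_{ii},G_{jj}\}-\eta,\qquad G_{jk}=G_{kj}\le G_{ij}+\eta.$$

With (9) and (10), this yields

$$\phi_{ij}(k)\ge m_{ij}-2\omega\eta\ge\frac{c_{ij}}\Lambda-\frac{2n'}K.$$

The flows $\phi_{ij}(k)$ leaving $S$ sum to $1-\mu(S)$. Hence

$$\frac{c(\partial S)}{\Lambda_\mu}\ge1-\mu(S)\ge\frac{c(\partial S)}\Lambda-\frac{2n'M}K.$$

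The network is connected, so $c(\partial S)\ge c_{\min}$. This contradicts (11). ∎

## Appendix B. Proof of Lemma 1

The norm $\gamma_2(A)$ is the minimum, over factorizations $A=UR$, of the largest Euclidean row norm of $U$ times the largest Euclidean column norm of $R$. We use the following duality ([10, Thm. 9], also stated as [11, Thm. 2.4]):

$$\gamma_2(A)=\max_{\alpha,q}\big\|\operatorname{diag}(\alpha)^{1/2}A\operatorname{diag}(q)^{1/2}\big\|_*.$$

Here $\alpha$ and $q$ are probability vectors on the rows and columns, and $\|\cdot\|_*$ is the sum of the singular values.

Fix $\alpha,q$, and let $s_1\ge s_2\ge\cdots$ be these singular values. At most $n$ are nonzero. Since $|A_{lk}|\le1$, we have $\sum_js_j^2\le1$, and so $s_1+s_2\le\sqrt2$.

We approximate the rows by harmonic extension from random terminals, a device used for dynamic electrical flows in [12]. View each row as a function on all buses, with value $0$ at the root if there is one. It is bounded by $1$ and, by (9), harmonic outside the ends of its line.

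Fix $m\ge1$ and draw lines $l_0,\dots,l_m$ independently from $\alpha$. Let $\xi$ be the random walk on the buses with transition probabilities proportional to $w$. Let $\tau_j$ be its first visit, counting time zero, to an end of $l_j$. Put $\tau=\min_{1\le j\le m}\tau_j$.

The functions $k\mapsto\mathbb E_kf(\xi_\tau)$ form a space $\mathcal H$ of dimension at most $2m$, which does not depend on $l_0$. Optional stopping gives $A_{l_0}(k)=\mathbb E_kA_{l_0}(\xi_{\tau\wedge\tau_0})$. Hence

$$\big|A_{l_0}(k)-\mathbb E_kA_{l_0}(\xi_\tau)\big|^2\le\big(2\,\mathbb P_k[\tau_0<\tau]\big)^2\le4\,\mathbb P_k[\tau_0<\tau].$$

The sampled lines are exchangeable, and at most one of them is reached strictly before all the others. So the right side has average at most $4/(m+1)$.

Consequently, for some choice of $l_1,\dots,l_m$, the $\alpha$-average squared $L^2(q)$ distance of the rows from $\mathcal H$ is at most $4/(m+1)$. The Eckart–Young theorem and Cauchy–Schwarz give

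$$\sum_{j>2m}s_j^2\le\frac4{m+1},\qquad\sum_{2m<j\le4m}s_j\le\sqrt8.$$

Summing over $m=1,2,4,\dots$ with $2m<n$,

$$\gamma_2(A)\le\sqrt2+\sqrt8\log_2n\le\Gamma-1.$$

Choose $A=UR$ with all squared row norms of $U$ and squared column norms of $R$ at most $\Gamma-1$. Put $\Sigma=I+R^\top R$. Then $\Sigma_{kk}\le\Gamma$. Also $R\Sigma^{-1}R^\top\preceq I$, so $A\Sigma^{-1}A^\top\preceq UU^\top$, whose diagonal is at most $\Gamma$. ∎

## Appendix C. Proof of Proposition 1

Measure energy in units of $\sigma^2/\Lambda$ and time in units of $\sigma^2/\Lambda^2$. Then $\sigma=\Lambda=1$ and $H=\ln((1+T)/\delta)$. Set

$$\varepsilon=\min\Big\{\frac12,\frac{\ln n}{\sqrt H}\Big\},\qquad s^2=2\ln(60n^2),\qquad a=\frac{9s^2\Gamma}{4\varepsilon^2},\qquad b_0=s\sqrt{a\Gamma}.$$

**Feasibility.** The set $\mathcal U$ is a symmetric convex body. The maximizer $u(y)$ defining $\Psi_1$ is the projection of $(2a\Sigma)^{-1}y$ onto $\varepsilon\mathcal U$ in the inner product given by $\Sigma$. So $\frac12\nabla\Psi_1=u$ is Lipschitz and lies in $\varepsilon\mathcal U$.

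The gradient $\nabla\Psi_2$ is Lipschitz and is a convex combination of the vectors $\pm d_k\in\mathcal U$. Hence (7) is Lipschitz and takes values in $\mathcal U$.

**The linear part.** The function $\Psi_1$ is convex and grows at least linearly. Let $\rho_1$ be the log-concave probability measure with density proportional to $e^{-\Psi_1}$. Define the symmetric convex set

$$F=\big\{y:\ \|y\|_\infty\le b_0,\ \ (2a\Sigma)^{-1}y\in\tfrac\varepsilon3\,\mathcal U\big\}.$$

We claim that $\rho_1(F)\ge2/3$.

Let $y\sim\mathcal N(0,a\Sigma)$. By Lemma 1, each $y_k$ has variance at most $a\Gamma=(b_0/s)^2$. Each coordinate of $(2a\Sigma)^{-1}y$ and of $A(2a\Sigma)^{-1}y$ has variance at most $\Gamma/(4a)=(\varepsilon/(3s))^2$. There are at most $3n^2$ such variables in total. So $F$ has Gaussian measure at least $1-6n^2e^{-s^2/2}=9/10$.

On $3F$ the projection is inactive, and $\Psi_1(y)=\frac12y^\top(a\Sigma)^{-1}y$. Therefore

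$$\rho_1(F)\ge\tfrac9{10}\,\rho_1(3F). \tag{14}$$

Suppose that $\rho_1(F)<2/3$. By continuity, there is $t>3$ such that $\nu:=\rho_1(\cdot\mid tF)$ has $\nu(F)=2/3$. We apply Borell's argument [13]. The measure $\nu$ is log-concave and $F^c\supseteq\frac12(3F)^c+\frac12F$, so

$$\nu(F^c)^2\ge\nu\big((3F)^c\big)\,\nu(F).$$

Thus $\nu(3F)\ge5/6$. Now (14) gives $\nu(F)\ge3/4$, a contradiction. This proves the claim.

**The stationary tail.** Put $\Psi=\Psi_1+2(1-\varepsilon)\Psi_2$. The diffusion $dY=dW-\frac12\nabla\Psi(Y)\,dt$ has bounded Lipschitz drift and invariant law $\rho\propto e^{-\Psi}$.

We have $\|y\|_\mu\le\Psi_2(y)\le\|y\|_\mu+\ln(2n)$. Since $\|d_k\|_1\le2$, it follows that on $F$,

$$\Psi_2\le b_1:=2b_0+\ln(2n)\le C\varepsilon^{-1}\ln^2n.$$

The measure $\rho$ is proportional to $e^{-2(1-\varepsilon)\Psi_2}\rho_1$. The claim therefore gives, for every $b$,

$$\rho\big(\|y\|_\mu\ge b\big)\le\tfrac32\,e^{-2(1-\varepsilon)(b-b_1)}. \tag{15}$$

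**The whole horizon.** Start $Y$ from $\rho$, and let $\tau$ be the first time that $\|Y\|_\mu\ge b$. At time $\tau$, choose $d\in\{\pm d_k\}$ with $d^\top Y(\tau)\ge b$.

The drift of $d^\top Y$ is at most $2$ in absolute value. So for each $t\in(0,1]$, we have $d^\top Y(\tau+t)\ge b-2$ with conditional probability at least $1/2$. The expected time in $[0,T+1]$ during which $\|Y\|_\mu\ge b-2$ is thus at least $\frac12\mathbb P[\tau\le T]$. Stationarity and (15) give

$$\mathbb P[\tau\le T]\le3(1+T)\,e^{-2(1-\varepsilon)(b-2-b_1)}.$$

The right side equals $\delta/2$ when $b=b_1+2+(H+\ln6)/(2-2\varepsilon)$.

By (15), the set $\{\|y\|_\mu<b_1+2\}$ has $\rho$-measure greater than $1/2$. It therefore contains a starting point $y_0$ from which $\mathbb P[\tau\le T]\le\delta$. Then $Z=Y-y_0$ solves (6), and with probability at least $1-\delta$,

$$\sup_{t\le T}\|Z(t)\|_\mu<b+b_1+2\le\frac H2+\varepsilon H+\frac{C\ln^2n}{\varepsilon}.$$

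By the choice of $\varepsilon$, this is at most $\frac12(\sqrt H+C\ln n)^2$. ∎

## Appendix D. Proofs of Lemma 2 and Theorem 2

**Lemma 2.** Take $J=\lfloor Th_0/b\rfloor$ consecutive windows of length $b/h_0$. In one window, the control changes $D$ by at most $b$.

Given the past, the noise increment over a window exceeds $2b$, in the direction of the sign of $D$ at its start, with probability $q=Q(2\sqrt{bh_0}/v)$. When this happens, $|D|>b$ at the end of the window. Hence $(1-q)^J\ge1-\delta$, and $qJ\le-\ln(1-\delta)\le2\delta$. ∎

**Theorem 2(a).** For the upper bound, use the pooled setting with $\Lambda<\Lambda_*$ and the exports $p=\sum_kg_k(Z)d_k$. The vector $X-Z$ is a multiple of $\mathbf 1$, so $\max_i|X_i-\bar X|=\|Z\|_\mu$. Apply Proposition 1 and let $\Lambda\uparrow\Lambda_*$.

For the lower bound, choose units with $\sigma=\Lambda_*=1$, so that $T\ge nH$. Let $\beta$ be achievable with controllable lines. We may assume $2\beta\le H$, since otherwise there is nothing to prove.

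Let $S$ attain $\Lambda_*$. Comparison with its complement shows that $|S|\le n/2$. Apply Lemma 2 to $D=\sum_{i\in S}(X_i-\bar X)$, with

$$v^2=|S|\Big(1-\frac{|S|}n\Big),\qquad h_0=c(\partial S)=1-\frac{|S|}n,\qquad b=\beta|S|.$$

These values satisfy

$$bh_0/v^2=\beta,\qquad b/h_0\le n\beta. \tag{16}$$

So $Th_0/b\ge2T/(nH)\ge2$, and there are at least $T/(nH)$ windows. Lemma 2 and (5) give

$$e^{2\beta}\ge\frac{T}{C\delta nH^{3/2}}\ge\frac{e^H}{2CnH^{3/2}},$$

where the last step uses $T\ge1$. Since $H\ge\ln4$, taking logarithms proves the bound.

**Theorem 2(b).** For the upper bound, use the rooted setting, in which $\Lambda_\mu=\lambda$. Start each battery half full and use the exports $p_i=g_i(Z)$ for $i\in V$. Then $X-X(0)=Z$. Apply Proposition 1 and let $\Lambda\uparrow\lambda$.

For the lower bound, take $\sigma=\lambda=1$ and let $S$ attain $\lambda$. Put $\beta=B/2$ and $D=\sum_{i\in S}(X_i-\beta)$. Then $v^2=|S|$, $h_0=1$ and $b=\beta|S|$. So (16) holds, and the argument of part (a) applies. ∎

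## Appendix E. Proof of Proposition 2

Add a bus $0$, joined to each MG by a line of rating $r$. By (8), the enlarged network has $\Lambda_\mu\ge\Lambda$ in the rooted setting. Apply Theorem 1 and Proposition 1 to it at a rate $\Lambda'<\Lambda$. Install the resulting susceptances on the real lines.

At each time, compute the passive flow $P$ in the enlarged network for the exports $\sum_kg_k(Z)(\mathbf e_k-\mu)$. Let MG $i$ actually export $p_i=g_i(Z)-P_{i0}$.

The restriction of $P$ to the real lines satisfies (2), respects the ratings, and has exports $p$. It is therefore the flow that the real network carries. By (1) and (6),

$$X_i(t)-X_i(0)=Z_i(t)+\int_0^tP_{i0}(s)\,ds.$$

The integral is at most $rT$ in absolute value. Start each battery half full, apply the bound of Proposition 1, and let $\Lambda'\uparrow\Lambda$. ∎

## Appendix F. Proof of Theorem 3

Choose units with $\sigma=1$, and let $z=Q^{-1}(\delta)>0.67$. By (5),

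$$z^2/2\le\ln(1/\delta)\le z^2/2+\ln(3(1+z))\le Cz^2.$$

If $\Lambda^2T\le nz^2$, then $H(\Lambda)\le z^2/2+3z+\ln(3n)$, and so $\sqrt{H(\Lambda)}\le z/\sqrt2+C\ln n$. With a large enough constant in $\kappa$, Proposition 2 therefore gives

$$B_{\rm p}\le2rT+\frac{\kappa^2z^2}{2\Lambda}\quad\text{whenever (8) holds and }\Lambda^2T\le nz^2. \tag{17}$$

**A necessary condition.** Suppose that capacity $B$ achieves (3) with controllable lines. Fix a nonempty $S\subseteq V$ and $0<t\le T$.

Initially, the total charge in $S$ is within $B|S|/2$ of empty or of full. By time $t$, the lines change it by at most $c(\partial S)t$. The noise changes it by a centered Gaussian variable of variance $|S|t$. Since failure has probability at most $\delta$,

$$\frac{B|S|}2+c(\partial S)\,t\ge z\sqrt{|S|t}. \tag{18}$$

**The general bound.** Put $\Lambda=z^2/(2B)$ and $r=B/(8T)$. To verify (8) for $S$, let $t_S=B^2|S|/z^2$ and $x=\sqrt{t_S/T}$. Then $r|S|=\Lambda x^2/4$.

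- If $x\le1$, then (18) at $t=t_S$ gives $c(\partial S)\ge\Lambda$.
- If $x\ge2$, then $r|S|\ge\Lambda$.
- If $1<x<2$, then (18) at $t=T$ gives $c(\partial S)\ge\Lambda(2x-x^2)$. Hence
$$c(\partial S)+r|S|\ge\Lambda\Big(1+\frac{(2-x)(3x-2)}4\Big)\ge\Lambda.$$

Taking $S=V$ in (8) gives $\Lambda\le rn$, so $\Lambda^2T\le nz^2/16$. By (17), $B_{\rm p}\le(\frac14+\kappa^2)B$. Now let $B\downarrow B_{\rm c}$.

**Full pooling.** For $S=V$, inequality (18) does not involve the ratings. It gives $B_\infty\ge2z\sqrt{T/n}$.

Put $\Lambda=\frac z2\sqrt{n/T}$ and $r=\Lambda/n$. The hypothesis gives $\Lambda\le\Lambda_*$, so (8) holds. Also $\Lambda^2T=nz^2/4$. By (17),

$$B_{\rm p}\le(1+\kappa^2)\,z\sqrt{T/n}\le\kappa^2B_\infty.\qquad∎$$
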